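\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Circ}{\mathbb{S}^1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Mm}{\mathcal{M}_0}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\gm}{\gamma}
\newcommand{\GA}{\Gamma}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Articulated Geodesics on Shape Spaces\\ with the Piecewise-Rigid Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
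\maketitle

\begin{abstract}
This paper studies shortest paths between closed planar curves of finite total curvature for the piecewise-rigid Finsler metric. In this metric a curve cannot stretch, and a deformation costs the total variation of its angular velocity. Curves have unit length and unit speed, are taken up to rigid motions, and may cross themselves. We prove that any two of them are joined by a minimal geodesic which is an articulated motion. At almost every time, all the bending takes place at countably many hinges, and either there are at most four hinges or they all lie on a line. The second alternative cannot be removed: a unique geodesic can have any number $k\geq3$ of collinear hinges, or infinitely many. We also show that the geodesic distance is comparable, with a universal constant, to the total variation distance between curvature measures, corner angles being counted modulo $2\pi$. The two distances coincide for convex curves. Finally, we prove the convergence of polygonal geodesics when neither end curve is contained in a line. Velocities are taken in the weak* sense, and we show that a minimizer need not exist in the usual Bochner class.
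\end{abstract}

\section{Introduction}

This paper deals with the minimal path problem for a metric designed to favor piecewise-rigid motions of closed planar curves. We ask whether its geodesics are in fact piecewise rigid.

A deformation $v$ of a unit speed curve $\gm$ preserves arc length when $v'=i\omega\gm'$ for a real function $\omega$, the angular velocity of the tangent. The piecewise-rigid metric gives $v$ the cost $|D\omega|(\Circ)$. If $D\omega$ is a sum of four Dirac masses, the curve moves like a four-bar linkage, which is the simplest nondegenerate closed mechanism. A total variation cost is expected to select such sparse velocities. However, a path has to stay closed at every time, and it has to reach a prescribed point of an infinite dimensional space. These are infinitely many nonconvex constraints, so the usual extreme point arguments do not apply.

We prove that some geodesic uses at most four hinges at a time, except at times when all of its hinges are aligned, and that this exception does occur.

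\subsection{Previous Works}

\paragraph{Geodesics in spaces of curves.}
Sobolev metrics of integer order at least two on closed curves are complete and have minimal geodesics~\cite{BMM,Bru,NPV}. A convergent discrete geodesic calculus for them is developed in~\cite{BHRW}. The piecewise-rigid penalty was introduced by Charpiat, Nardi, Peyr\'e, and Vialard~\cite[Section~4.2]{CNPV}, who use it to define a steepest descent for the registration of articulated shapes. Nardi, Peyr\'e, and Vialard~\cite{NPV} then studied the existence of geodesics for the standard $BV^2$ metric. They present this as a first step toward the minimal path problem for a metric favoring piecewise-rigid motions, and they mention the regularity of geodesics and the convergence of finite elements as further questions. Here we treat the piecewise-rigid problem itself. We make no claim about the standard $BV^2$ metric.

\paragraph{Linkages and curvature interpolation.}
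The closest result that we know is due to Aichholzer et al.~\cite{Aich}: two convex polygons with the same counterclockwise sequence of edge lengths are joined by a motion through convex polygons which preserves the edge lengths and changes each angle monotonically. We use this theorem in Section~\ref{sec-convex}. Moves involving a few joints at a time are a standard tool for reconfiguring polygons~\cite{LW,Biedl}. The expansive motions of~\cite{CDR} also change the angles monotonically. For curves, linear interpolation of the curvature generally destroys closedness. This is corrected by approximation in~\cite{Saba}, and the cases where closedness survives are studied in~\cite{Alese}.

\paragraph{Sparsity of minimizers.}
Representer theorems give finitely supported minimizers of the total variation under finitely many linear constraints~\cite{FJ,Boyer}. Dynamic versions such as~\cite{BCFR} also concern convex problems with finitely many measurements. We rely instead on the Baire category method for differential inclusions, which goes back to Cellina~\cite{Cellina}, in the form based on points of continuity~\cite{Kirchheim}. The difficulty is that a minimal geodesic has no length to spare. A perturbation must preserve the length, the end curves, and closedness exactly, and this is not always possible.

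\subsection{Contributions}

Section~\ref{sec-distance} defines the geodesic distance $d$ on closed unit speed $BV^2$-curves, with self-intersections allowed. Theorem~\ref{thm-compare} proves that $\rho\leq d\leq C\rho$, where $\rho$ is the total variation distance between curvatures defined in~\eqref{rho} and $C$ does not depend on the curves. The existence of geodesics follows.

Section~\ref{sec-artic} contains our main result, Theorem~\ref{thm-main}. Among the geodesics between two given curves, those in a dense $G_\delta$ set are articulated at almost every time, with at most four hinges or with collinear hinges. Four hinges always suffice if an arbitrarily small loss of length is accepted. The hinges move along the curve, and we claim no regularity in time for their positions. For convex curves, Theorem~\ref{thm-convex} gives $d=\rho$ and rules out the collinear case.

Section~\ref{sec-gears} shows that the main theorem is sharp. For every $k\in\{3,4,\dots,\infty\}$ we construct two curves whose unique geodesic has exactly $k$ hinges.

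Section~\ref{sec-fem} proves the convergence of the discretization in space by polygons, for end curves not contained in a line. It also shows that the minimal path problem can fail to have a solution in the class of paths used in~\cite{NPV}.

\section{The Piecewise-Rigid Distance Between $BV^2$-Curves}\label{sec-distance}

In this section we define the metric, estimate its geodesic distance, and prove that geodesics exist. We set $\Circ=\R/\mathbb Z$ and identify the plane with $\CC$. We write $\|m\|$ for the total variation of a measure and $TV(\phi)=\|D\phi\|$. A prime denotes a derivative along the curve, and a dot a derivative in time. We refer to~\cite{AFP} for functions of bounded variation.

\subsection{The Space of Inextensible Curves}

\begin{defn}[{\bf inextensible curves}]
We denote by $\Aa$ the set of Lipschitz curves $\gm:\Circ\to\CC$ such that $\gm'\in BV$, $|\gm'|=1$ a.e., and $\gm(0)=0$. We write $\gm\sim\tilde\gm$ if two curves differ by a rotation. A curve is \emph{flat} if it is contained in a line.
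\end{defn}

Every immersed $BV^2$-curve belongs to $\Aa$ after a translation, a dilation, and a reparameterization. The curves of $\Aa$ lie in the unit disc. Cutting $\Circ$ into finitely many arcs on which $\gm'$ stays in a half circle, we can write $\gm'=e^{i\theta}$ with $\theta\in BV(\Circ,\R)$.

\begin{defn}[{\bf piecewise-rigid metric and hinges}]
A deformation of $\gm\in\Aa$ is a field $v$ with $v'=i\omega\gm'$, where $\omega\in BV(\Circ,\R)$. Following~\cite{CNPV}, its cost is $TV(\omega)$. We say that $v$ is \emph{articulated} if the measure $D\omega$ is purely atomic. The atoms are then called \emph{hinges}. They are \emph{collinear} if their images under $\gm$ lie on a line.
\end{defn}

Note that $v$ is an infinitesimal rigid motion on an arc exactly when $\omega$ is constant there.

Let $\Mm$ be the space of real measures on $\Circ$ with zero total mass. For $m\in\Mm$, let $\phi_m$ be the function with zero mean such that $D\phi_m=m$. Then $\|\phi_m\|_\infty\leq\|m\|$, and weak* convergence of a sequence in $\Mm$ implies $L^1$ convergence of these primitives. We bend $\gm\in\Aa$ by $m$ by setting
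$$
\gm[m](s)=\int_0^s e^{i\phi_m}\gm'\,,\qquad F_\gm(m)=\gm[m](1)\,.
$$
Thus $\gm[m]\in\Aa$ if and only if $F_\gm(m)=0$. We have
\begin{equation}\label{basic}
\gm[m][\tilde m]=\gm[m+\tilde m]\,,\qquad \|\gm[m]'-\gm'\|_\infty\leq\|m\|\,,\qquad \mathrm dF_\gm(0)\,m=-i\int\gm\dd m\,,
\end{equation}
where the last identity is an integration by parts. Finally, we define
\begin{equation}\label{rho}
\rho(\gm_0,\gm_1)=\inf\{\|m\|\,:\,m\in\Mm,\ \gm_0[m]\sim\gm_1\}<\infty\,.
\end{equation}
It vanishes only if $\gm_0\sim\gm_1$.

\begin{rem}[{\bf distance between curvatures}]\label{rem-rho}
Two competitors in~\eqref{rho} differ by finitely many Dirac masses with weights in $2\pi\mathbb Z$. Hence a competitor whose atoms are all smaller than $\pi$ in absolute value is the unique minimizer. For instance, $\rho=\int|\kappa_1-\kappa_0|\dd s$ for two $C^2$ curves with the same turning number and curvatures $\kappa_0,\kappa_1$.
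\end{rem}

\subsection{Paths and Plans}

\begin{defn}[{\bf paths and geodesics}]
A path starting from $\gm_0\in\Aa$ is a family
$$
\GA(t)=\gm_0[m_t]\in\Aa\,,\qquad m_t=\int_0^t\mu_\tau\dd\tau\,,\qquad t\in[0,L]\,,
$$
where $t\mapsto\mu_t\in\Mm$ is weakly* measurable and the \emph{length} $\int_0^L\|\mu_t\|\dd t$ is finite. It joins $\gm_0$ to $\gm_1$ if $\GA(L)\sim\gm_1$. The distance $d(\gm_0,\gm_1)$ is the infimum of the lengths of such paths. A \emph{geodesic} is a path of length $d(\gm_0,\gm_1)$ with $\|\mu_t\|=1$ a.e.
\end{defn}

The map $t\mapsto\phi_{m_t}$ is absolutely continuous in $L^\infty$, and it has the derivative $\omega_t=\phi_{\mu_t}$ in $L^2$ for a.e.\ $t$. So $\GA$ is differentiable in $H^1(\Circ)$ for a.e.\ $t$, and
\begin{equation}\label{velocity}
\dot\GA(t)'=i\omega_t\GA(t)'\,,\qquad D\omega_t=\mu_t\,,\qquad \int\GA(t)\dd\mu_t=0\,.
\end{equation}
The length is therefore the integral of the piecewise-rigid cost.

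An absolutely continuous curve in $\Mm$ has a weak* derivative a.e., whose norm is the metric derivative. Hence paths can be parameterized by length. Also, a family of closed curves with tangents $e^{i\phi_t}\gm_0'$, where $\phi_0=0$ and $\phi_t$ is absolutely continuous in $BV$, defines a path through $m_t=D\phi_t$. In such a family, turning one arc through a total angle $a$ contributes at most $2a$ to the length.

It is convenient to record positive and negative bending separately. Let $Z=\Circ\times\{-1,1\}$, with points $(s,\epsilon)$. We regard curves as functions on $Z$. For a measure $\sigma$ on $Z$, we denote by $\bar\sigma$ the projection of $\epsilon\sigma$ on $\Circ$.

\begin{defn}[{\bf plans}]
A plan of duration $L$ from $\gm_0$ to $\gm_1$ is a measurable family $P=(P_t)_{t\in[0,L]}$ of probability measures on $Z$ such that $\mu_t=\bar P_t$ defines a path joining $\gm_0$ to $\gm_1$. We denote by $\Pp_L(\gm_0,\gm_1)$ the set of plans, with the weak topology of the measures $\mathrm dt\otimes P_t$.
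\end{defn}

The path of a plan has length at most $L$. Conversely, a path with $\|\mu_t\|=1$ comes from exactly one plan, which is given by the Jordan decomposition of $\mu_t$.

\begin{lem}\label{lem-compact}
Let $\gm_j^n\to\gm_j$ in $W^{1,1}$ for $j=0,1$, all these curves being in $\Aa$. Let $L_n\to L$ and $P^n\in\Pp_{L_n}(\gm_0^n,\gm_1^n)$. Then a subsequence of $P^n$ converges weakly to a plan in $\Pp_L(\gm_0,\gm_1)$. The associated paths, held constant after their final times, converge in $W^{1,1}$ uniformly in time.
\end{lem}

\begin{proof}
A weak limit has the Lebesgue measure on $[0,L]$ as first marginal, so it disintegrates as $\mathrm dt\otimes P_t$. It charges no time slice, so $m_t^n\to m_t$ weakly* for every $t$. Hence $\gm_0^n[m_t^n]\to\gm_0[m_t]$ in $W^{1,1}$, and the convergence is uniform in $t$ by~\eqref{basic}. Closedness and the final condition pass to the limit.
\end{proof}

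\subsection{Comparison of the Distances and Existence of Geodesics}

Clearly $\rho\leq d$. For the converse we must keep the curve closed at a controlled cost, even when it is crumpled or almost flat. In this subsection $c,C,C_0$ denote positive universal constants.

We use the following operation, which we call \emph{folding}. Consider an arc with endpoints $p\neq q$, and choose a point $o$ on it at equal distance from both. The chords $o-p$ and $q-o$ make opposite angles $\mp b$ with $q-p$, where $|b|<\pi/2$. For $\lambda\in[0,1]$, turn the two halves in opposite directions until $|b|$ has increased to $\arccos(\lambda\cos b)$. This multiplies the chord $q-p$ by $\lambda$. The cost is at most $C\sqrt{1-\lambda}$, since $\arccos$ is $\frac12$-H\"older continuous.

\begin{lem}\label{lem-arcs}
If $\gm_0,\gm_1\in\Aa$ and $\gm_1'=e^{i\psi}\gm_0'$, where $\psi$ is constant on each of $N$ arcs covering $\Circ$, then $d(\gm_0,\gm_1)\leq CN$.
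\end{lem}

\begin{proof}
Fold all the arcs with nonzero chord simultaneously, with a common $\lambda$ decreasing from $1$ to $0$. The chords still sum to zero, so the curve stays closed. Each arc is now a loop and can be turned on its own. Turn it by $\psi$, reduced modulo $2\pi$, and unfold.
\end{proof}

\begin{lem}\label{lem-flip}
Let $p,o,q$ be distinct points met in this order on $\gm\in\Aa$, and suppose that $\beta_1=\arg\frac{q-o}{o-p}$ satisfies $0<|\beta_1|\leq1$. Turn the arcs $po$ and $oq$ about $p$ and $q$ so that $o$ goes to its mirror image in the line $pq$. The resulting curve is joined to $\gm$ by a path of non-flat curves of length at most $C|\beta_1|$.
\end{lem}

\begin{proof}
Let $B=|q-o|$ and $r=|q-p|>B$. For $|\beta|\leq|\beta_1|$, define $A(\beta)>0$ and $\psi(\beta)$ by $A+Be^{i\beta}=re^{i\psi}$, that is,
$$
A=\sqrt{r^2-B^2\sin^2\beta}-B\cos\beta\,,\qquad \psi=\arcsin(B\sin\beta/r)\,.
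$$
Then $A$ is even, $0<\partial_\beta\log A\leq\tan\beta$ for $\beta>0$, and $|\partial_\beta\psi|\leq1$. Let $\beta$ run from $\beta_1$ to $-\beta_1$. Fold the arc $po$ with the factor $\lambda=A(\beta)/A(\beta_1)$. Turn the two arcs so that their chords make the angles $-\psi$ and $\beta-\psi$ with $q-p$. The sum of the two chords does not change, so the curve stays closed.

The factor $\lambda$ decreases from $1$ to a value at least $\cos\beta_1$, and then increases back to $1$. The total cost is thus at most $C|\beta_1|$. For $\beta\neq0$ the triangle $poq$ is nondegenerate, and for $\beta=0$ the folded arc is not contained in a line.
\end{proof}

\begin{lem}\label{lem-close}
There is a universal $\eta>0$ with the following property. Let $\gm\in\Aa$ and $m\in\Mm$, with $0<\delta=\|m\|\leq\eta$.
\begin{itemize}
\item[(i)] There is $\tilde\gm\in\Aa$ with $d(\gm,\tilde\gm)\leq C$ and $\tilde\gm'=e^{i(\phi_m+\psi)}\gm'$, where $\psi$ is constant on each of four arcs covering $\Circ$.
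\item[(ii)] If $\gm[m]\in\Aa$, then $\gm$ is joined to $\gm[m]$ by a path of length at most $C\delta$ whose intermediate curves are not flat.
\end{itemize}
\end{lem}

\begin{proof}
Dilations do not change costs, so we may assume that $\gm$ has diameter $1$. Choose points $p,q$ on it with $|p-q|=1$. They divide $\gm$ into two arms. Divide each arm into two halves at a point equidistant from $p$ and $q$. We will bend $\gm$ by $tm$, $t\in[0,1]$, and use the two division points to give both arms the same span.

\medskip\noindent{\em Step 1: Estimates on the chords.}
Integration by parts gives $|\int_If\gm'|\leq\|f\|_\infty+TV(f)$ on every arc $I$. Hence the chord $z_I(t)=\int_Ie^{it\phi_m}\gm'$ satisfies $|\dot z_I|\leq C\delta$ and $|\ddot z_I|\leq C\delta^2$.

Fix an arm. Let $A(t),B(t)$ be the lengths of the chords of its halves, $\beta^0(t)$ the angle from the first chord to the second, and $R(t)$ the length of their sum. Initially $A=B\in[\frac12,1]$, $R=1$, and $|\beta^0|\leq2\pi/3$. For $\eta$ small we get, on $[0,1]$,
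$$
A,B,R\in[\tfrac14,2]\,,\quad |\beta^0|\leq\tfrac{3\pi}4\,,\quad |\dot A|+|\dot B|+|\dot R|+|\dot\beta^0|\leq C\delta\,,\quad |\ddot R|\leq C_0\delta^2\,.
$$
Let $r_1$ be the smaller of the values of $R(1)$ for the two arms, and set
$$
r(t)=1-t+tr_1-C_0\delta^2t(1-t)\,,\qquad H=R-r\,.
$$
For each arm $H$ is strictly concave, $H(0)=0$, and $0\leq H(1)\leq C\delta$. Thus $H>0$ on $(0,1)$, and $\max H\leq H(1)+C\delta^2$.

\medskip\noindent{\em Step 2: Closing the curve.}
Define $\beta(t)$ by
$$
\cos\beta=\cos\beta^0-g\,,\qquad g=\frac{R^2-r^2}{2AB}=H\,\frac{R+r}{2AB}\,,
$$
with a constant sign chosen so that $\beta(0)=\beta^0(0)$. Then $|A+Be^{i\beta}|=r$. For $\eta$ small we have $|\beta|\leq5\pi/6$, so that
$$
\sin^2\beta\geq c\,(1-\cos\beta^0+g)\geq c\,(\sin^2\beta^0+H)\,.
$$
Since $\dot\beta\sin\beta=\dot\beta^0\sin\beta^0+\dot g$ and $|\dot g|\leq C(|\dot H|+\delta H)$, we obtain $|\dot\beta|\leq C(\delta+|\dot H|/\sqrt H)$. By concavity of $H$,
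\begin{equation}\label{beta}
\int_0^1|\dot\beta|\dd t\leq C\big(\delta+\sqrt{\max H}\big)\leq C\big(\delta+\sqrt{H(1)}\big)\,.
\end{equation}

Now turn the two halves of each arm of $\gm[tm]$ so that the angle between their chords is $\beta(t)$ and the sum of these chords keeps its initial direction. The two arms then have opposite chords of length $r(t)$, so the curve is closed. It is not flat for $0<t<1$, because $0<|\beta|<\pi$. The angles by which we turn the halves vanish at $t=0$, and their derivatives are bounded by $C(\delta+|\dot\beta|)$. With~\eqref{beta}, this proves (i).

\medskip\noindent{\em Step 3: The closed case.}
If $\gm[m]$ is closed, then $H(1)=0$ for both arms, and our path has length at most $C\delta$. On each arm $\beta(1)=\pm\beta^0(1)$. If $\beta(1)=\beta^0(1)$ on both arms, the final curve is a rotation of $\gm[m]$. If this fails on an arm, then $\beta^0$ vanishes somewhere on $[0,1]$, so that $0<|\beta(1)|\leq C\delta$. Lemma~\ref{lem-flip} corrects the sign at a cost $C\delta$.
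\end{proof}

\begin{thm}[{\bf comparison and existence}]\label{thm-compare}
There is a universal constant $C$ such that
$$
\rho(\gm_0,\gm_1)\leq d(\gm_0,\gm_1)\leq C\rho(\gm_0,\gm_1)\qquad\text{for all }\gm_0,\gm_1\in\Aa\,.
$$
If $\gm_0\not\sim\gm_1$ and $d=d(\gm_0,\gm_1)$, the set $\Gg$ of geodesics from $\gm_0$ to $\gm_1$ is a nonempty compact subset of $C([0,d],W^{1,1})$. The map sending a plan to its path is a homeomorphism from $\Pp_d(\gm_0,\gm_1)$ onto $\Gg$.
\end{thm}

\begin{proof}
Let $\gm_0[m]\sim\gm_1$. If $\|m\|\leq\eta$, we use Lemma~\ref{lem-close}(ii). Otherwise let $N=\lceil\|m\|/\eta\rceil$, and apply Lemma~\ref{lem-close}(i) $N$ times in succession with the measure $m/N$. At a cost $CN$ we reach a curve which differs from $\gm_1$ by turning at most $4N$ arcs. Lemma~\ref{lem-arcs} gives $d\leq CN\leq C\|m\|$.

By Lemma~\ref{lem-compact}, the set $\Pp_d(\gm_0,\gm_1)$ is nonempty and compact, and the path depends continuously on the plan. Minimality forces $\|\mu_t\|=1$ a.e., so the path is a geodesic. By~\eqref{velocity} it determines $\mu_t$, and hence the plan. The map is thus a continuous bijection from a compact space.
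\end{proof}

\begin{rem}[{\bf geometric curves}]
To compare oriented curves up to reparameterization, one minimizes $d$ over the choice of the base point of $\gm_1$. The minimum is attained by Lemma~\ref{lem-compact}, and the next section applies to an optimal base point.
\end{rem}

\begin{rem}[{\bf flat times}]\label{rem-flat}
A geodesic is flat only at finitely many times. Indeed, if $\GA(t_1)$ and $\GA(t_2)$ are flat and $t_1<t_2$, the primitive of $m_{t_2}-m_{t_1}$ takes its values in a coset of $\pi\mathbb Z$. By minimality it is not constant, so $t_2-t_1\geq\pi$.
\end{rem}

\section{Articulated Geodesics}\label{sec-artic}

The cost of bending does not depend on the order in which the points of the curve are bent. We first show that this order can be changed on a short time interval, unless the bending takes place very close to a line. We then show that, when the bending does stay close to a line, the velocity is already articulated.

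For a probability measure $\nu$ on the closed unit disc, we set
$$
w(\nu)=\min_\ell\int\dist(x,\ell)\dd\nu(x)\,,
$$
where $\ell$ ranges over all lines. This is an $L^1$ version of Jones' flatness numbers~\cite{Jones}. It is continuous under weak convergence, and it vanishes exactly when $\nu$ is carried by a line.

\subsection{Rearrangement of a Path}

\begin{lem}\label{lem-rearr}
Let $\gm\in\Aa$, $h>0$, and let $\sigma$ be a probability measure on $Z$ such that
$$
\bar\sigma\in\Mm\,,\qquad F_\gm(h\bar\sigma)=0\,,\qquad w(\gm_\#\sigma)\geq170h\,.
$$
Let $f\in L^\infty(\sigma)$ satisfy $|f|\leq1$ and $\int f\dd\sigma=\int\epsilon f\dd\sigma=\int\epsilon f\gm\dd\sigma=0$. Then there is a plan $Q\in\Pp_h(\gm,\gm[h\bar\sigma])$ such that
$$
\int_0^hQ_t\dd t=h\sigma\,,\qquad Q_t=\big(1\pm\tfrac12f+r_t\big)\sigma\,,\qquad |r_t|\leq\tfrac14\,.
$$
The sign is $+$ for $t<h/2$ and $-$ for $t>h/2$. The functions $r_t$ lie in a fixed two-dimensional space.
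\end{lem}

\begin{proof}
Write $w=w(\gm_\#\sigma)$. Let $Y$ be the space of real $a\in L^\infty(\sigma)$ with $\int\epsilon a\dd\sigma=0$; it contains the constants. Let $X\subset Y$ be the subspace where also $\int a\dd\sigma=0$. On $Y$ we write
$$
h^{-1}F_\gm(h\,\overline{a\sigma})=\Lambda a+N(a)\,,\qquad \Lambda a=-i\int\epsilon a\gm\dd\sigma\,.
$$
By~\eqref{basic} and the inequality $|e^{ix}-1|\leq|x|$, we have $N(0)=0$ and $\|\mathrm dN(a)\|\leq h\|a\|_\infty$. Since $\Lambda1+N(1)=0$, it follows that $|\Lambda1|\leq h/2$.

\medskip\noindent{\em Step 1: A right inverse.}
Let $e$ be a unit vector. By duality between $L^1$ and $L^\infty$, there is $b\in Y$ with $|b|\leq1$ and
$$
\langle e,\Lambda b\rangle=\min_{c\in\R}\int|\langle e,-i\gm\rangle-c|\dd\sigma\geq w\,.
$$
The function $g=b-\int b\dd\sigma$ lies in $X$, with $|g|\leq2$ and $\langle e,\Lambda g\rangle\geq w-h/2$. As $e$ is arbitrary, the convex set $\{\Lambda g:g\in X,\ |g|\leq2\}$ contains the closed disc of radius $w/2$ about $0$. Choosing preimages of $1$ and $i$, we get a real linear map $S:\CC\to X$ with $\Lambda S=\mathrm{Id}$ and $\|S\|\leq6/w$.

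\medskip\noindent{\em Step 2: The closing condition.}
For $\tau\in[0,1]$, let $\chi(\tau)=\frac12\min(\tau,1-\tau)$. We look for $a_\tau=\tau+\chi(\tau)f+Su(\tau)$ with $\Lambda a_\tau+N(a_\tau)=0$. Since $\Lambda f=0$, this equation reads
$$
u=-\tau\Lambda1-N\big(\tau+\chi(\tau)f+Su\big)\,.
$$
If $|u|\leq5h$, the argument of $N$ lies in the ball of radius $2$, on which $N$ is $2h$-Lipschitz. The right-hand side therefore maps the disc $\{|u|\leq5h\}$ into itself. Its Lipschitz constant is at most $12h/w<1/2$ in $u$, and at most $7h/2$ in $\tau$.

Hence there is a unique fixed point $u(\tau)$ in this disc, and it is $7h$-Lipschitz in $\tau$. By uniqueness $u(0)=u(1)=0$, so that $a_0=0$ and $a_1=1$. We have
$$
\dot a_\tau=1\pm\tfrac12f+S\dot u\,,\qquad |S\dot u|\leq42h/w\leq\tfrac14\,.
$$
Thus $\dot a_\tau$ is positive, belongs to $Y$, and has integral $1$. The family $Q_{h\tau}=\dot a_\tau\sigma$ is the required plan.
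\end{proof}

\begin{defn}[{\bf flexible and stiff times}]
Let $P$ be a plan with path $\GA$. We set
$$
\nu_t=\GA(t)_\#P_t\,,\qquad \nu_{t,h}=\frac1h\int_t^{t+h}\nu_\tau\dd\tau\,.
$$
A time $t$ is \emph{stiff} if $w(\nu_{t,h})\leq200h$ for all sufficiently small $h>0$. Otherwise it is \emph{flexible}. The plan is \emph{nondegenerate} if $w(\nu_t)>0$ for a.e.\ $t$.
\end{defn}

For a.e.\ $t$ we have $\nu_{t,h}\to\nu_t$ weakly as $h\to0$. Hence $\nu_t$ is carried by a line at almost every stiff time. In particular, almost every time of a nondegenerate plan is flexible.

A \emph{test} is a $5$-tuple $\zeta=(\zeta_1,\dots,\zeta_5)$ of continuous functions $Z\to[0,1]$ with disjoint supports. We fix a countable family of tests such that, for any five distinct points $z_1,\dots,z_5$ of $Z$, some test of the family has $\zeta_j(z_j)>0$ for all $j$. We set
$$
J_\zeta(P)=\int_0^L|\langle P_t,\zeta\rangle|^2\dd t\,,\qquad \langle P_t,\zeta\rangle=\int\zeta\dd P_t\in\R^5\,.
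$$
Weak convergence of plans implies weak convergence of $t\mapsto\langle P_t,\zeta\rangle$ in $L^2$. So $J_\zeta$ is lower semicontinuous.

\begin{prop}[{\bf oscillations at flexible times}]\label{prop-flex}
Let $P\in\Pp_L(\gm_0,\gm_1)$, let $\zeta$ be a test, and let $c>0$. Suppose that the set of flexible times with $\min_j\langle P_t,\zeta_j\rangle>c$ has outer measure larger than $c$. Then $P$ is a limit of plans $\tilde P\in\Pp_L(\gm_0,\gm_1)$ such that
$$
J_\zeta(\tilde P)\geq J_\zeta(P)+c^3/32\,.
$$
If $P$ is nondegenerate, these plans are nondegenerate.
\end{prop}

\begin{proof}
Let $t$ be a time of this set which is a Lebesgue point of $\tau\mapsto\langle P_\tau,\zeta\rangle$. Put $\gm=\GA(t)$, $I=[t,t+h]$, and $\sigma=\frac1h\int_IP_\tau\dd\tau$. Then $\gm[h\bar\sigma]=\GA(t+h)$ is closed, and $|\GA(\tau)-\gm|\leq h$ for $\tau\in I$. So there are arbitrarily small $h$ such that
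$$
w(\gm_\#\sigma)\geq170h\,,\qquad \min_j\langle\sigma,\zeta_j\rangle\geq c\,,\qquad \int_I|\langle P_\tau-\sigma,\zeta\rangle|^2\dd\tau\leq\frac{c^2h}{32}\,.
$$

The moment conditions of Lemma~\ref{lem-rearr} are four real linear equations. They have a solution $f=\sum_{j=1}^5b_j\mathbf 1_{\{\zeta_j>0\}}$ with $\max_j|b_j|=1$. Let $\tilde P$ be obtained by replacing $P$ on $I$ with the plan of that lemma. The path is unchanged outside $I$. If $|b_j|=1$, then
$$
|\langle\tilde P_\tau-\sigma,\zeta_j\rangle|\geq\big(\tfrac12-\tfrac14\big)\langle\sigma,\zeta_j\rangle\geq c/4\qquad\text{for a.e. }\tau\in I\,.
$$
Both plans have mean $\sigma$ on $I$. Therefore $J_\zeta$ increases by at least $c^2h/16-c^2h/32=c^2h/32$. Moreover $\tilde P_\tau\geq\sigma/4$, and the new curves stay within $h$ of $\gm$. Thus $w(\tilde\nu_\tau)\geq170h/4-h>0$ on $I$.

By Vitali's covering theorem, we can choose finitely many disjoint intervals of this kind, each as short as we wish, with total length larger than $c$. We modify $P$ on all of them. The integral of the plan over each interval is preserved, so the modified plans converge weakly to $P$ as the maximal length of the intervals tends to zero.
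\end{proof}

\subsection{The Velocity at Stiff Times}

A curve can meet a line along a segment or a Cantor set. So collinearity alone does not make $\mu_t$ atomic, and we need to follow the line in time.

\begin{prop}[{\bf stiff velocities are articulated}]\label{prop-stiff}
For every plan and almost every stiff time $t$, the measure $\mu_t$ is purely atomic and its hinges are collinear.
\end{prop}

\begin{proof}
We consider only stiff times at which $\nu_{t,h}\to\nu_t$, so that $\nu_t$ is carried by a line. A curve of $\Aa$ has nonzero one-sided derivatives everywhere, so it visits each point finitely many times. This settles the times at which $\nu_t$ is a Dirac mass.

At the other times $\nu_t$ is carried by a unique line $\ell_t$. These times are covered by countably many sets $T$ of the following form. There are two open discs $B,B'$ at positive distance from each other and an integer $n$ such that
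$$
\nu_{t,h}(B)\geq\tfrac1n\,,\quad \nu_{t,h}(B')\geq\tfrac1n\,,\quad w(\nu_{t,h})\leq200h\qquad\text{for all }t\in T,\ 0<h\leq\tfrac1n\,.
$$
We fix such a set $T$, and allow constants to depend on it.

\medskip\noindent{\em Step 1: The line is a Lipschitz function of time.}
For two lines with signed distance functions $A,\tilde A$, let $\Delta(\ell,\tilde\ell)=\min_\pm\sup_{|x|\leq1}|A\pm\tilde A|$. For $t\in T$ and $h\leq1/n$ we have
\begin{equation}\label{lines}
\Delta(\ell,\tilde\ell)\leq C\int\big(\dist(x,\ell)+\dist(x,\tilde\ell)\big)\dd\nu_{t,h}(x)\,.
\end{equation}
Indeed, let $\delta$ be the integral. Each of $B$ and $B'$ contains a point of the unit disc at which the integrand is at most $n\delta$. Both lines are then within $C\delta$ of the line through these two points.

Let $\ell_{t,h}$ be a line attaining $w(\nu_{t,h})$. Since $\nu_{t,h/2}\leq2\nu_{t,h}$, inequality~\eqref{lines} gives $\Delta(\ell_{t,h},\ell_{t,h/2})\leq Ch$. Summing over dyadic scales, we see that $\ell_{t,2^{-j}h}$ converges. Its limit carries $\nu_t$, so $\Delta(\ell_{t,h},\ell_t)\leq Ch$.

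If $t$ and $t+h$ belong to $T$ and $2h\leq1/n$, then $\nu_{t+h,h}\leq2\nu_{t,2h}$. Hence $\Delta(\ell_{t,2h},\ell_{t+h,h})\leq Ch$ by~\eqref{lines}, and so $\Delta(\ell_t,\ell_{t+h})\leq Ch$. After cutting $T$ into pieces of small diameter, we can write
$$
\ell_t=\{x:\im(e^{-i\alpha(t)}x)=c(t)\}\qquad(t\in T)
$$
with real Lipschitz functions $\alpha,c$. We extend them to Lipschitz functions on $[0,L]$.

\medskip\noindent{\em Step 2: At a tangency, the curve does not cross the line.}
Set $y(t,s)=\im(e^{-i\alpha(t)}\GA(t)(s))-c(t)$. By~\eqref{velocity}, for a.e.\ $t$ the map $t\mapsto y(t,\cdot)$ has a derivative $q(t,\cdot)$ in $H^1(\Circ)$, hence in the uniform norm, and
\begin{equation}\label{yq}
y'=\im(e^{-i\alpha}\GA')\,,\qquad q'=(\omega_t-\dot\alpha)\re(e^{-i\alpha}\GA')\,.
\end{equation}
Let $\Sigma$ be the set of pairs $(t,s)$ where $t$ is such a time, $y(t,\cdot)$ is differentiable at $s$, $y=y'=0$, and $q\neq0$. We claim that the projection of $\Sigma$ on the time axis is negligible.

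At a point $(t,s)\in\Sigma$ we have
$$
y(\tilde t,\tilde s)=q(t,s)(\tilde t-t)+o(|\tilde t-t|+|\tilde s-s|)\,.
$$
So $|\tilde t-t|=o(|\tilde s-s|)$ as $(\tilde t,\tilde s)\to(t,s)$ within $\Sigma$. Sort the points of $\Sigma$ according to a radius $1/k$ within which $|\tilde t-t|\leq|\tilde s-s|$ holds, and cut each class into pieces of diameter less than $1/k$. This writes $\Sigma$ as a countable union of graphs $\{t=\tau(s),\ s\in E\}$, where $\tau$ extends to a $1$-Lipschitz function. We have $\tau'=0$ at every non-isolated point of $E$ where $\tau$ is differentiable. Hence $\tau(E)$ is negligible, which proves the claim.

\medskip\noindent{\em Step 3: There is no diffuse bending.}
Fix a time $t\in T$ where $q$ exists and~\eqref{yq} holds, outside the projection of $\Sigma$. The measure $\mu_t$ is carried by $K=\{s:y(t,s)=0\}$. Remove from $K$ its isolated points and the jump points of $\GA(t)'$ and $\omega_t$, and call the remaining set $K_1$. On $K_1$ both $y(t,\cdot)$ and $q(t,\cdot)$ are differentiable, and $y'=0$. Thus $q=0$ on $K_1$ by the choice of $t$.

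Remove from $K_1$ its isolated points to obtain $K_2$. On $K_2$ we have $q'=0$ and $\re(e^{-i\alpha}\GA')=\pm1$. By~\eqref{yq}, $\omega_t$ is continuous and equal to the single value $\dot\alpha(t)$ at every point of $K_2$. The coarea formula~\cite[Theorem~3.40]{AFP} gives $|D\omega_t|(K_2)=0$. So $\mu_t$ is carried by the countable set $K\setminus K_2$.
\end{proof}

\subsection{Existence of Articulated Geodesics}

We can now prove the main result.

\begin{thm}[{\bf four hinges or a line}]\label{thm-main}
Let $\gm_0,\gm_1\in\Aa$ with $\gm_0\not\sim\gm_1$.
\begin{itemize}
\item[(i)] The nonempty compact set $\Gg$ of geodesics from $\gm_0$ to $\gm_1$ has a dense $G_\delta$ subset whose elements have the following property. At almost every time the velocity is articulated, and either it has at most four hinges or all its hinges are collinear.
\item[(ii)] For every $L>d(\gm_0,\gm_1)$, there is a path from $\gm_0$ to $\gm_1$ of length at most $L$ whose velocity is articulated, with at most four hinges, at almost every time.
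\end{itemize}
\end{thm}

\begin{proof}
Recall that a real lower semicontinuous function on a compact metric space is continuous at the points of a dense $G_\delta$ set. Write $d=d(\gm_0,\gm_1)$.

(i) We identify $\Gg$ with $\Pp_d(\gm_0,\gm_1)$. The plans at which all the functions $J_\zeta$ of our countable family are continuous form a dense $G_\delta$ set. Let $P$ be one of them. Suppose that the flexible times at which the support of $P_t$ has five or more points form a non-negligible set. Then Proposition~\ref{prop-flex} applies for some $\zeta$ and $c$, which contradicts the continuity of $J_\zeta$ at $P$. So $\mu_t$ is carried by at most four points at almost every flexible time. Proposition~\ref{prop-stiff} covers the stiff times.

(ii) Let $P^0\in\Pp_d(\gm_0,\gm_1)$, let $\lambda=d/L$, and let $U$ be the uniform probability on $Z$. Since $\bar U=0$, the family $\lambda P^0_{\lambda t}+(1-\lambda)U$ is a plan of duration $L$ which follows the same curves. It is nondegenerate by Remark~\ref{rem-flat}. Hence the closure $\mathcal K$ of the set of nondegenerate plans in $\Pp_L(\gm_0,\gm_1)$ is nonempty and compact.

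Let $P$ be a point of continuity of all the restrictions $J_\zeta|_{\mathcal K}$. Suppose that the support of $P_t$ has five or more points on a non-negligible set of times. Then, for some $\zeta$ and $c>0$, we have $\min_j\langle P_t,\zeta_j\rangle>2c$ on a set of measure larger than $2c$.

Take nondegenerate plans $P^n\to P$. Since $J_\zeta(P^n)\to J_\zeta(P)$, the functions $\langle P^n_t,\zeta\rangle$ converge strongly in $L^2$. So $P^n$ satisfies the hypothesis of Proposition~\ref{prop-flex} for $n$ large. We obtain nondegenerate plans $\tilde P^n\to P$ with $J_\zeta(\tilde P^n)\geq J_\zeta(P^n)+c^3/32$, which is a contradiction. The path of $P$ therefore has the required property.
\end{proof}

\subsection{Geodesics Between Convex Curves}\label{sec-convex}

We call $\gm\in\Aa$ \emph{convex} if it runs once counterclockwise around a convex set with nonempty interior. Equivalently, it has a curvature measure $\kappa\geq0$ of mass $2\pi$ whose atoms are smaller than $\pi$. No three points of the support of $\kappa$ have collinear images.

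\begin{thm}[{\bf convex curves}]\label{thm-convex}
Let $\gm_0\not\sim\gm_1$ be convex, with curvature measures $\kappa_0,\kappa_1$. Then
$$
d(\gm_0,\gm_1)=\|\kappa_1-\kappa_0\|\,.
$$
Every geodesic between them consists of convex curves. The geodesics of Theorem~\ref{thm-main}(i) have exactly four hinges at almost every time.
\end{thm}

\begin{proof}
Remark~\ref{rem-rho} gives $d\geq\rho=\|\kappa_1-\kappa_0\|$. For the converse we approximate by polygons. Given a convex curve $\gm$ with curvature $\kappa$, and $u\in\CC$, set
$$
\kappa^n=\sum_{j=0}^{n-1}\Big(\big(1-\tfrac1n\big)\kappa\big([\tfrac jn,\tfrac{j+1}n)\big)+\tfrac{2\pi}{n^2}\Big)\delta_{j/n}\,,\qquad \kappa^n(u)=\big(1+\langle u,\gm-x_n\rangle\big)\kappa^n\,,
$$
where $x_n=\frac1{2\pi}\int\gm\dd\kappa^n$. These measures have mass $2\pi$. The maps $u\mapsto F_\gm(\kappa^n(u)-\kappa)$ converge locally uniformly to $G(u)=F_\gm(\langle u,\gm-x\rangle\kappa)$, where $x=\lim x_n$. We have $G(0)=0$, and
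$$
\mathrm dG(0)u=-i\int(\gm-x)\langle u,\gm-x\rangle\dd\kappa
$$
is invertible because $\gm_\#\kappa$ is not carried by a line. By degree theory, the approximating maps have zeros $u_n\to0$. The curves $\gm[\kappa^n(u_n)-\kappa]$ are then convex equilateral $n$-gons, and they converge to $\gm$ in $W^{1,1}$.

Apply this to $\gm_0$ and $\gm_1$. The angle-monotone motion of~\cite{Aich} joins the two polygons. Its length is the total variation distance between their curvatures, which is at most $\|\kappa_1-\kappa_0\|+o(1)$. Lemma~\ref{lem-compact} gives the formula for $d$.

Along any geodesic we have $m_d=\kappa_1-\kappa_0$ by Remark~\ref{rem-rho}, and $\|m_t\|+\|m_d-m_t\|=\|m_d\|$. This forces
\begin{equation}\label{between}
m_t=a_tm_d\quad\text{for some function }0\leq a_t\leq1\,.
\end{equation}
So $\kappa^t=\kappa_0+m_t$ is nonnegative with atoms smaller than $\pi$, and $\GA(t)$ is convex.

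Let $t\in(0,d)$ be a time at which $\mu_t$ is the weak* derivative of $m_t$. If a continuous function $f\geq0$ vanishes on the support of $\kappa^t$, then $\tau\mapsto\int f\dd\kappa^\tau$ has a minimum at $t$, so $\int f\dd\mu_t=0$. Thus $\mu_t$ is carried by the support of $\kappa^t$. Since $\int\dd\mu_t=0$, $\int\GA(t)\dd\mu_t=0$, and $\mu_t\neq0$ for a.e.\ $t$, its support has at least four points, no three of which have collinear images. Theorem~\ref{thm-main}(i) completes the proof.
\end{proof}

\begin{rem}[{\bf diffuse geodesics}]
Theorem~\ref{thm-main}(i) does not extend to all geodesics. Take a geodesic between two convex $C^2$ curves. By the proof above, almost every time is flexible, and every average $\sigma$ of its plan over a time interval is absolutely continuous. Lemma~\ref{lem-rearr} with $f=0$ then gives a geodesic for which $\mu_t$ is absolutely continuous on a whole time interval.
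\end{rem}

\section{Geodesics with Many Collinear Hinges}\label{sec-gears}

In this section we show that the collinear alternative is necessary, and that its set of hinges need not be finite. The example is a train of gears whose pivots lie on a line. It uses the classical fact that two logarithmic spirals with the same angle roll on each other.

\begin{thm}[{\bf sharpness}]\label{thm-gears}
For every $k\in\{3,4,\dots\}\cup\{\infty\}$, there are non-flat curves $\gm_0,\gm_1\in\Aa$ joined by a unique geodesic. At every intermediate time its velocity is articulated and has exactly $k$ hinges, which are collinear.
\end{thm}

\begin{proof}
Translations and dilations play no role, so we do not normalize the position or the length of the curves. Let $n=k-2$. The index $j$ ranges over $0\leq j<n$ unless stated otherwise.

\medskip\noindent{\em Step 1: The curve.}
For all $j\geq0$ set $r_j=2^{-j}$, $\alpha_j=r_j/4$, and $c_j=-2r_j$, and let $c_\infty=0$. For $0\leq x<r_j/\cos\alpha_j$, set
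$$
R_j(x)=r_j-x\cos\alpha_j\,,\qquad \kappa_j^+=\frac{\sin\alpha_j}{R_j}\,,\qquad \kappa_j^-=\frac{\sin\alpha_j}{R_j+r_j}\leq\frac12\kappa_j^+\,.
$$
For $\tau\in[0,\frac14]$, define $x_j(\tau)$ and $\psi_j(\tau)$ recursively by
\begin{equation}\label{recursion}
\psi_0=\tau\,,\qquad \int_0^{x_j}\kappa_j^+=\psi_j\,,\qquad \psi_{j+1}=\int_0^{x_j}\kappa_j^-\,.
\end{equation}
This is possible because the integral of $\kappa_j^+$ over its whole interval diverges. These functions of $\tau$ have positive derivatives, and $\dot\psi_{j+1}\leq\dot\psi_j/2$. In particular $\psi_j\leq\alpha_j$. Put $b_j=x_j(\frac14)$ and $\psi_\infty=0$.

Let $I_j$ be the arc of length $b_j$ and curvature $\kappa_j^-$ which starts at the point $-3r_j$ with tangent $e^{-i\alpha_j}$. We use $x\in[0,b_j]$ as a coordinate on it. The curve $\gm_0$ starts at $c_0$ with parameter $0$, and follows a polygonal arc to the beginning of $I_0$. It then runs through $I_0,I_1,\dots$, consecutive arcs being joined by segments. It reaches $c_n$ at a parameter $s_*$, through a last segment if $n<\infty$ and as a limit if $n=\infty$. It returns to $c_0$ along a polygonal arc which is not contained in a line.

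The tangent angle on $I_j$ lies in $[-\alpha_j,0]$. The arc $I_j$ ends at an abscissa less than $-1.9r_j$, while $I_{j+1}$ starts at $-1.5r_j$. So the joining segments have slopes $O(2^{-j})$, and $\gm_0$ has finite length and finite total curvature.

Consider the measures
$$
M(\tau)=-\psi_0(\tau)\,\delta_0+\sum_j(\kappa_j^+-\kappa_j^-)\mathbf 1_{[0,x_j(\tau)]}\dd x+\psi_n(\tau)\,\delta_{s_*}\,,
$$
where the $j$-th term is carried by $I_j$. This term has mass $\psi_j-\psi_{j+1}$. Hence $M(\tau)$ has zero mass, and $\|M(\tau)-M(\tilde\tau)\|=2|\tau-\tilde\tau|$.

We claim that a measure of zero mass of the form $m=aM(\frac14)$, with $0\leq a\leq1$, gives a closed curve if and only if $m=M(\tau)$ for some $\tau$. Let $\phi$ be the primitive of $m$ which vanishes on the return arc, and let $\gm(s)=c_0+\int_0^se^{i\phi}\gm_0'$. This curve is closed exactly when $\gm(s_*)=c_n$.

\medskip\noindent{\em Step 2: Each arc $I_j$ acts as a cable.}
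We drop the index $j$. On $I$, the curvature $\kappa$ of $\gm$ satisfies $\kappa^-\leq\kappa\leq\kappa^+$. Define
$$
E=e^{i\alpha}\gm'\,,\qquad U=\gm+RE\,,\qquad V=U+rE\,,\qquad z=V(b)-U(0)\,.
$$
Differentiation gives $U'=iR(\kappa-\kappa^+)E$ and $V'=i(R+r)(\kappa-\kappa^-)E$. So, for every $x\in[0,b]$,
\begin{equation}\label{cable}
z=rE(x)-i\int_0^xR(\kappa^+-\kappa)E+i\int_x^b(R+r)(\kappa-\kappa^-)E\,.
\end{equation}
Write $E=e^{i\vartheta}$. The angle $\vartheta$ is strictly increasing, and its total increase is at most $\int_0^b\kappa^+\leq\frac14$. By~\eqref{cable}, $\im(z\overline{E(x)})$ is nonnegative at $x=0$ and nonpositive at $x=b$. Choose $x$ where it vanishes. Then
$$
z\overline{E(x)}=r-\int_0^xR(\kappa^+-\kappa)\,|\sin(\vartheta-\vartheta(x))|-\int_x^b(R+r)(\kappa-\kappa^-)\,|\sin(\vartheta-\vartheta(x))|\,.
$$
Both integrands lie between $0$ and $r\kappa^+$, so this number lies in $[3r/4,r]$. Consequently $|z|\leq r$. Equality holds if and only if there is $x$ such that $\kappa=\kappa^+$ a.e.\ on $[0,x]$ and $\kappa=\kappa^-$ a.e.\ on $[x,b]$. In that case $z=rE(x)$ by~\eqref{cable}.

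\medskip\noindent{\em Step 3: All the cables are taut.}
For $\gm_0$ we have $U_j(0)=c_j$ and $V_j\equiv c_{j+1}$. The function $\phi$ is constant on the connecting pieces and continuous at the ends of each $I_j$. So the relations $U_0(0)=\gm(0)$ and $V_j(b_j)=U_{j+1}(0)$ remain true for $\gm$. For the same reason $V_{n-1}(b_{n-1})=\gm(s_*)$ if $n<\infty$. If $n=\infty$, then $V_j(b_j)\to\gm(s_*)$ because $|V_j-\gm|\leq2r_j$. Thus
$$
\gm(s_*)-c_0=\sum_jz_j\,,\qquad\text{whereas}\qquad c_n-c_0=\sum_jr_j\,.
$$
By Step~2, the curve is closed if and only if $z_j=r_j$ for all $j$. This means that on each $I_j$ the curvature switches from $\kappa_j^+$ to $\kappa_j^-$ at a point $x_j$ where $E_j(x_j)=1$.

For a curvature of this switching form, let $-\psi_j$ be the value of $\phi$ at the beginning of $I_j$. Then $\psi_0\in[0,\frac14]$. All the angles involved are smaller than $1$, so $E_j(x_j)=1$ is equivalent to $\int_0^{x_j}\kappa_j^+=\psi_j$. In that case the value of $\phi$ at the end of $I_j$ is $-\int_0^{x_j}\kappa_j^-$. These are the equations~\eqref{recursion}. The atom at $s_*$ is determined by the zero mass condition, and the claim follows.

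\medskip\noindent{\em Step 4: The geodesic.}
Let $\gm_1=\gm_0[M(\frac14)]$. The path $m_t=M(t/2)$, $t\in[0,\frac12]$, has length $\frac12=\|M(\frac14)\|$. It is a geodesic by Remark~\ref{rem-rho}. By the same remark, every geodesic has $m_{1/2}=M(\frac14)$, and so it satisfies~\eqref{between}. The claim and the equality $\|m_t\|=t$ then give $m_t=M(t/2)$. Finally,
\begin{equation}\label{Mdot}
\dot M=-\delta_0+\sum_j(\dot\psi_j-\dot\psi_{j+1})\,\delta_{x_j}+\dot\psi_n\,\delta_{s_*}
\end{equation}
has exactly $n+2$ atoms. Their images $c_0$, $c_j-R_j(x_j)$, and $c_n$ lie on the real axis.
\end{proof}

\section{Finite Element Approximation of Geodesics}\label{sec-fem}

In this section we discretize the curves by piecewise affine elements, as in~\cite{CNPV,NPV}. Time is kept continuous.

\subsection{Finite Element Space}

Let $\Aa_n\subset\Aa$ be the set of curves which are affine on each interval $[\frac jn,\frac{j+1}n]$. Let $d_n$ be the distance on $\Aa_n$ defined by the paths for which $\mu_t$ is carried by the grid points. The length of such a path is the total amount by which the angles of the polygon vary.

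For $f\in BV$, let $\Pi_nf$ be equal on $[\frac jn,\frac{j+1}n)$ to the right limit of $f$ at $\frac jn$. This operator commutes with products and exponentials, and $TV(\Pi_nf)\leq TV(f)$. Sampling the tangent of a curve opens a small gap, which has to be closed; see~\cite{SSW} for a similar correction in the case of elasticae.

\begin{defn}[{\bf consistent approximations}]
A sequence $\gm^n\in\Aa_n$, defined for large $n$, is a consistent approximation of $\gm\in\Aa$ if $(\gm^n)'=e^{i\psi_n}\Pi_n\gm'$, where $\psi_n=\Pi_n\psi_n$ and $\|\psi_n\|_{BV}\to0$.
\end{defn}

Every non-flat curve has a consistent approximation. Indeed, let $\mathbf n=i\gm'$. The maps $u\mapsto\int\Pi_n(e^{i\langle u,\mathbf n\rangle}\gm')$ converge locally uniformly to a map which vanishes at $0$. Its derivative there, $u\mapsto\int\langle u,\mathbf n\rangle\mathbf n$, is invertible. So they have zeros $u_n\to0$, and we take $\psi_n=\Pi_n\langle u_n,\mathbf n\rangle$.

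\subsection{Convergence of the Discrete Geodesics}

\begin{lem}\label{lem-step}
Let $\gm,\gm[m]\in\Aa$ and $\delta=\|m\|>0$. Suppose that three parameters $s_1,s_2,s_3$ satisfy $w(\frac13\sum_j\delta_{\gm(s_j)})\geq W\geq800\delta$. Then $\gm$ is joined to $\gm[m]$ by a path of length at most $\delta+800\delta^2/W$. Along this path, $m_t$ is a Lipschitz curve in a finite dimensional space of measures carried by $\operatorname{supp}m\cup\{s_1,s_2,s_3\}$.
\end{lem}

\begin{proof}
Let $e=800\delta^2/W\leq\delta$ and $h=\delta+e$. Define $h\sigma$ as the Jordan decomposition of $m$, seen as a measure on $Z$, plus a mass $e/6$ at each of the points $(s_j,\pm1)$. Then $h\bar\sigma=m$, and
$$
w(\gm_\#\sigma)\geq eW/h=800\delta^2/h\geq200h\,.
$$
We apply Lemma~\ref{lem-rearr} with $f=0$.
\end{proof}

\begin{thm}[{\bf convergence}]\label{thm-fem}
Let $\gm_0\not\sim\gm_1$ be non-flat curves of $\Aa$, with consistent approximations $\gm_0^n,\gm_1^n$. Then
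$$
d_n(\gm_0^n,\gm_1^n)\to d(\gm_0,\gm_1)\,.
$$
Discrete geodesics exist for $n$ large. Every sequence of them has a subsequence which converges in $W^{1,1}$, uniformly in time, to a geodesic from $\gm_0$ to $\gm_1$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem-compact}, it is enough to prove that $\limsup d_n\leq d$. A geodesic is flat at finitely many times. We replace it near each of them by a short path given by Lemma~\ref{lem-close}(ii). This gives a unit speed path $\GA$ of non-flat curves, whose length $L$ is as close to $d$ as we wish. By compactness, there is $W>0$ such that every $\GA(t)$ has three points whose uniform measure satisfies $w\geq2W$.

Fix $N>800L/W$. Choose consistent approximations of the curves $\GA(jL/N)$, $0\leq j\leq N$, using the given ones at the two ends, up to a rotation. Since $\Pi_n$ does not increase the total variation, consecutive polygons differ by a measure carried by the grid, of norm at most $L/N+o(1)$ as $n\to\infty$. For $n$ large, each of these polygons has three vertices with $w\geq W$. Lemma~\ref{lem-step} gives
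$$
\limsup_{n\to\infty}d_n(\gm_0^n,\gm_1^n)\leq L+\frac{800L^2}{NW}\,.
$$
We let $N\to\infty$, and then $L\to d$.
\end{proof}

The same construction explains our choice of weak* velocities. In~\cite{NPV}, paths belong to the Bochner space $H^1([0,1],BV^2)$. Since $BV$ is a Banach algebra, a path of unit speed curves in this space is, up to rigid motions, a path in our sense for which $t\mapsto\mu_t$ is Bochner integrable.

\begin{cor}[{\bf no minimizer in the Bochner class}]
For the curves of Theorem~\ref{thm-gears}, the infimum of the piecewise-rigid length over the paths of unit speed curves in $H^1([0,1],BV^2)$ equals $d(\gm_0,\gm_1)$, and it is not attained.
\end{cor}

\begin{proof}
The map $m\mapsto\gm[m]'$ is smooth from $\Mm$ to $BV$, so the paths of Lemma~\ref{lem-step} belong to the Bochner class. Repeating the previous proof without discretizing shows that the infimum is $d$.

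A minimizer would be a reparameterization $m_t=M(\tau(t))$ of the unique geodesic, with $\tau$ absolutely continuous, and it would be differentiable in norm for a.e.\ $t$. On $I_0$ its difference quotients are absolutely continuous measures, so its derivative is absolutely continuous too. By~\eqref{Mdot}, this derivative is $\dot\tau$ times a nonzero multiple of a Dirac mass. Hence $\dot\tau=0$ a.e., which is impossible.
\end{proof}

\section{Conclusion}

The piecewise-rigid metric has minimal geodesics that are articulated motions, between any two closed unit speed curves of finite total curvature. Two properties are responsible for this:
\begin{itemize}
\item[(i)] the length does not depend on the order of the bending, which allows exact rearrangements away from collinear configurations;
\item[(ii)] where rearrangement may fail, the bending follows a line which is Lipschitz in time on each of countably many sets, and this excludes diffuse bending.
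\end{itemize}

Several questions remain open. The category argument gives no regularity in time for the positions of the hinges, and it would be useful to know when they can be chosen piecewise continuous. We do not know the best constant in Theorem~\ref{thm-compare}. Finally, it is natural to ask for analogous results for paths of embedded curves, and for the piecewise similarities considered in~\cite{CNPV}.

\end{document}
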